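\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{cite}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}

\begin{document}
\title{Wehrl entropy lower bounds to the output entropy of multi-mode phase-insensitive Gaussian channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a lower bound to the output entropy of the tensor powers of the quantum Gaussian attenuators, amplifiers, additive noise channels and phase contravariant channels in terms of both the von Neumann entropy and the Wehrl entropy of the input.
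The bound holds for any number of modes and any input state with finite average energy.
Unless the channel is a quantum-limited attenuator or has a constant output, the bound is strictly larger than the value predicted by the minimum output entropy conjecture for every input other than the displaced thermal states.
For the quantum-limited amplifiers and for the entanglement breaking channels, the bound is achieved in the limit of infinitely many modes for every admissible pair of entropies per mode.
The main tool is a new inequality for the Holevo information of coherent states with quantum side information.
For the channels that are neither quantum-limited amplifiers nor entanglement breaking, we combine it with the recently proven entropy photon-number inequality.
\end{abstract}

\section{Introduction}
\IEEEPARstart{O}{ptical} signals lose photons while they propagate, and they acquire noise whenever they are amplified.
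Both processes are described by quantum Gaussian channels \cite{holevo}, and the converse theorems for communication through these channels require lower bounds to their output entropy.

Let $g(E)$ be the entropy of the one-mode thermal state with $E$ average photons, and let $N(\hat\rho)=g^{-1}(S(\hat\rho)/n)$ be the entropy photon number of the $n$-mode state $\hat\rho$.
Let $\Phi$ be a one-mode phase-insensitive Gaussian channel that maps the average photon number $E$ to $\tau E+\nu$.
The minimum output entropy conjecture, which arose from the study of the bosonic broadcast channel \cite{gse,ges}, is the inequality
\begin{equation}\label{eq:thermal}
N\left(\Phi^{\otimes n}(\hat\rho)\right)\ge\tau\,N(\hat\rho)+\nu\;.
\end{equation}
It was first proven for pure inputs \cite{ghg}, for one mode \cite{dtg} and for inputs diagonal in a product basis \cite{dtgmulti}.
De Palma \cite{source} proved it for the entanglement breaking channels.
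For the other channels he obtained a weaker bound \cite[Theorem 5]{source}, which improves on the quantum Entropy Power Inequality \cite{ks,dmg}.
In 2026, a preprint by OpenAI \cite{epni} proved the entropy photon-number inequality, and with it \eqref{eq:thermal} for all the attenuators and all the inputs with finite average energy.
Beigi and Mehrabi \cite{bm} independently proved \eqref{eq:thermal} for the additive noise channels and for the attenuators in the heating range.
Neither work covers the amplifiers.

Thermal states saturate \eqref{eq:thermal}, hence any better bound has to use some further property of the input.
We use the Wehrl entropy $S_W(\hat\rho)$, i.e., the entropy of the outcome of a heterodyne measurement, through the quantities
\begin{equation}\label{eq:defW}
W(\hat\rho)=\exp\left(\frac{S_W(\hat\rho)}{n}-1\right)\;,\qquad \Delta(\hat\rho)=W(\hat\rho)-N(\hat\rho)-1\;.
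\end{equation}
It is known that $\Delta(\hat\rho)\ge0$ \cite{wehrl}.
We prove that, for any $n$ and any $\hat\rho$ with finite average energy,
\begin{equation}\label{eq:intro}
N\left(\Phi^{\otimes n}(\hat\rho)\right)\ge\tau\,N(\hat\rho)+\nu+\min\{\tau,\nu\}\,\Delta(\hat\rho)
\end{equation}
(Theorem \ref{thm:main}).
This bound implies \eqref{eq:thermal}, amplifiers included, and therefore also \cite[Theorem 5]{source}.
The quantity $\Delta$ vanishes only on the displaced thermal states (Corollary \ref{cor:strict}), and it can be arbitrarily large at any input entropy.
For the quantum-limited amplifier $\mathcal{A}_\kappa$, \eqref{eq:intro} reads
\begin{equation}
N\left(\mathcal{A}_\kappa^{\otimes n}(\hat\rho)\right)\ge N(\hat\rho)+\left(\kappa-1\right)W(\hat\rho)\;.
\end{equation}
For this channel and for the entanglement breaking channels, we prove that \eqref{eq:intro} is achieved as $n\to\infty$ for all the admissible values of $N$ and $W$ (Theorem \ref{thm:opt}).
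In these cases we thus determine the asymptotic minimum output entropy with both input entropies fixed.
For the quantum-limited attenuator $\nu=0$, and \eqref{eq:intro} does not improve on Ref. \cite{epni}.
We show that for this channel no positive multiple of $\Delta$ can be added to \eqref{eq:thermal} (Proposition \ref{prop:loss}).

The bound follows from an inequality for ensembles of coherent states with quantum side information (Theorem \ref{thm:side}).
We prove it by revealing the amplitude of the coherent state through a classical Gaussian channel with increasing signal-to-noise ratio.
This interpolation is borrowed from the proof of Shannon's Entropy Power Inequality by Verd\'u and Guo \cite{gsv,vg}, and it is the one behind Eldan's stochastic localization \cite{eldan} (see also \cite{lehec}).
We use Ref. \cite{epni} only in the last step, and we do not need it for the quantum-limited amplifiers or for the entanglement breaking channels.

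The paper proceeds as follows.
\autoref{sec:QGC} introduces the channels, and \autoref{sec:known} states the earlier entropy inequalities that we need.
\autoref{sec:side} contains the inequality with side information, from which we derive the new lower bound in \autoref{sec:main}.
\autoref{sec:opt} is devoted to its optimality, and \autoref{sec:concl} to the conclusions.

\section{Phase-insensitive quantum Gaussian channels}\label{sec:QGC}
We consider $n$ modes with ladder operators $\hat a_1,\ldots,\hat a_n$ and Hamiltonian $\hat H=\sum_j\hat a_j^\dag\hat a_j$.
The coherent state with amplitude $z\in\mathbb{C}^n$ satisfies $\hat a_j|z\rangle=z_j|z\rangle$.
We denote by $\hat\omega_E$ the one-mode thermal state with average energy $E$, whose entropy is
\begin{equation}
g(E)=\left(E+1\right)\ln\left(E+1\right)-E\ln E\;.
\end{equation}
By a displaced thermal state we mean a displacement of $\hat\omega_E^{\otimes n}$ for some $E\ge0$.
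A state with average energy $nE$ has entropy at most $n\,g(E)$.
The entropy is continuous in trace norm on any set of states with bounded average energy, also in the presence of an additional finite-dimensional system \cite{winter}.

Densities and differential entropies $h$ on $\mathbb{C}^n$ refer to the measure $\dd z=\dd^{2n}z/\pi^n$.
The entropy power of a random vector $Z$ is
\begin{equation}
P(Z)=\exp\left(\frac{h(Z)}{n}-1\right)\;.
\end{equation}
The symbol $G$ always denotes a random vector with density $\e^{-|z|^2}$, independent of the other random objects, so that $P(G)=1$.
The heterodyne measurement of $\hat\rho$ has an outcome $Z$ whose density is the Husimi function $\langle z|\hat\rho|z\rangle$, and this function determines $\hat\rho$.
The \emph{Wehrl entropy} is $S_W(\hat\rho)=h(Z)$, hence $W(\hat\rho)=P(Z)$.
If $\hat\rho$ has finite average energy, then $\E|Z|^2=\Tr[\hat H\hat\rho]+n<\infty$ and $0\le h(Z)<\infty$.

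We call \emph{phase-insensitive} the following one-mode channels, defined as in \cite[Section II]{source}.
Each of them maps the average energy $x$ to $\tau x+\nu$, and the state $\hat\omega_x$ to $\hat\omega_{\tau x+\nu}$.
\begin{center}
\begin{tabular}{lcc}
Channel ($0\le\eta\le1$, $\kappa\ge1$, $E\ge0$) & $\tau$ & $\nu$\\
\hline
Attenuator $\mathcal{E}_{\eta,E}$ & $\eta$ & $(1-\eta)E$\\
Amplifier $\mathcal{A}_{\kappa,E}$ & $\kappa$ & $(\kappa-1)(E+1)$\\
Additive noise channel $\mathcal{N}_E$ & $1$ & $E$\\
Phase contravariant channel $\tilde{\mathcal{A}}_{\kappa,E}$ & $\kappa-1$ & $\kappa-1+\kappa E$
\end{tabular}
\end{center}
The channels $\mathcal{E}_\eta=\mathcal{E}_{\eta,0}$ and $\mathcal{A}_\kappa=\mathcal{A}_{\kappa,0}$ are \emph{quantum-limited}.
We need three standard facts \cite[Chapter 12]{holevo}, \cite{ghg,iss}.
\begin{itemize}
\item $\Phi$ is entanglement breaking iff $\nu\ge\tau$.
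In this case $\Phi^{\otimes n}$ performs a heterodyne measurement and, upon the outcome $Z$, prepares the coherent state with amplitude
\begin{equation}\label{eq:EB}
Z'=\sqrt{\tau}\,Z+\sqrt{\nu-\tau}\,G\;,
\end{equation}
with $\bar Z$ in place of $Z$ if $\Phi$ is phase contravariant.
\item If $\nu<\tau$, then $\lambda=\tau-\nu\in(0,1]$, and comparing the parameters of the two sides gives the decomposition \cite{rmg}
\begin{equation}\label{eq:dec}
\Phi=\mathcal{E}_\lambda\circ\mathcal{A}_{\tau/\lambda}\;.
\end{equation}
\item The complementary channel of $\mathcal{A}_\kappa$ is $\tilde{\mathcal{A}}_{\kappa,0}$.
The channel $\mathcal{A}_\kappa^{\otimes n}$ has Kraus operators proportional to
\begin{equation}\label{eq:kraus}
(\hat a_1^\dag)^{l_1}\cdots(\hat a_n^\dag)^{l_n}\,\kappa^{-\hat H/2}\;,\qquad l_1,\ldots,l_n\ge0\;,
\end{equation}
and it rescales the heterodyne outcome by $\sqrt\kappa$ \cite[Lemma 4]{wehrl}, so that
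\begin{equation}\label{eq:Wscale}
W\left(\mathcal{A}_\kappa^{\otimes n}(\hat\rho)\right)=\kappa\,W(\hat\rho)\;.
\end{equation}
\end{itemize}

\section{The known entropy inequalities}\label{sec:known}
The first result that we need is the entropy photon-number inequality with the vacuum in one of the two ports.
\begin{thm}[{\cite{epni}}]\label{thm:epni}
For any $0\le\lambda\le1$ and any $n$-mode state $\hat\rho$ with finite average energy, $N\left(\mathcal{E}_\lambda^{\otimes n}(\hat\rho)\right)\ge\lambda\,N(\hat\rho)$.
\end{thm}
The second extends to mixed states Lieb's lower bound to the Wehrl entropy \cite{lieb}.
\begin{thm}[{\cite[Theorem 7]{wehrl}}]\label{thm:wehrl}
For any $n$-mode state $\hat\rho$ with finite average energy, $W(\hat\rho)\ge N(\hat\rho)+1$, i.e., $\Delta(\hat\rho)\ge0$.
\end{thm}
Displaced thermal states achieve equality.
Carlen \cite{carlen} proved that the only pure states that achieve equality are the coherent states.
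The third result is Shannon's Entropy Power Inequality with one Gaussian summand.
\begin{thm}[{\cite{dct,cs}}]\label{thm:epi}
If $Z$ has finite second moment and finite entropy, then $P(\sqrt{x}\,Z+\sqrt{y}\,G)\ge x\,P(Z)+y$ for any $x,\,y\ge0$.
For $x,\,y>0$, equality holds only if $Z$ is distributed as $z_0+\sqrt{P(Z)}\,G$ for some $z_0\in\mathbb{C}^n$.
\end{thm}

\section{An entropy inequality for coherent states with quantum side information}\label{sec:side}
In this Section we bound from below the Holevo information that a coherent state adds to an arbitrary quantum description of its amplitude (Theorem \ref{thm:side}).

An \emph{ensemble} is a random pair $(Z,\hat\sigma)$, where $Z\in\mathbb{C}^n$ has finite second moment and $\hat\sigma$ is a state of a quantum system $R$ with separable Hilbert space.
The ensemble is \emph{finite} if it takes finitely many values and $R$ has finite dimension.
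For $t,\,u\ge0$, let $B_t$ be an $n$-mode system in the coherent state $|\sqrt t\,Z\rangle$, and let
\begin{equation}
\hat\sigma^t=\hat\sigma\otimes|\sqrt t\,Z\rangle\langle\sqrt t\,Z|\;,\qquad Y_u=\sqrt u\,Z+G\;,\qquad
\chi(u,t)=\E\,D\left(\hat\sigma^t\,\middle\|\,\E[\hat\sigma^t|Y_u]\right)\;,
\end{equation}
where $D$ is the quantum relative entropy.
If $\hat\sigma$ is a function of $Z$, then $\chi(u,t)$ is the conditional Holevo information $I(Z;RB_t|Y_u)$.
If $R$ has finite dimension, then
\begin{equation}\label{eq:chiS}
\chi(u,t)=\E\,S\left(\E[\hat\sigma^t|Y_u]\right)-\E\,S(\hat\sigma)\;.
\end{equation}
The Holevo information of product states is subadditive, hence
\begin{equation}\label{eq:subadd}
\chi(u,t)\le\chi(u,0)+I(Z;B_t|Y_u)\;.
\end{equation}
In particular, $\chi(u,t)$ is finite whenever $\chi(0,0)$ is finite.

Let us first consider a finite ensemble and $t>0$.
Let $\E\,\hat\sigma^t=\sum_kr_k|k\rangle\langle k|$ be a spectral decomposition with all $r_k>0$, and let $\mathcal{K}$ be the support of this state.
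The operators $\hat A_j=\hat a_j/\sqrt t-\E Z_j$ satisfy
\begin{equation}\label{eq:eigen}
\hat A_j\,\hat\sigma^t=\left(Z_j-\E Z_j\right)\hat\sigma^t\;,
\end{equation}
hence they leave the finite-dimensional space $\mathcal{K}$ invariant.
Let $\mu_t$ be the positive measure on $(-1,\infty)$ that, for each $j,k,l$, puts the mass $r_l\,|\langle k|\hat A_j|l\rangle|^2$ at the point $\xi=r_k/r_l-1$.
From \eqref{eq:eigen}, its total mass does not depend on $t$:
\begin{equation}\label{eq:mass}
\int\dd\mu_t=\E\left|Z-\E Z\right|^2=:V\;.
\end{equation}
We define
\begin{equation}\label{eq:defw}
w_t(s)=\int\frac{\xi}{1+s\,\xi}\,\dd\mu_t(\xi)\;,\qquad 0<s<1\;.
\end{equation}
The proof of the next Lemma identifies $s\,w_t(s)$ with a minimum mean square error for the estimation of $Z$.
For $s=1/2$, errors of this kind go back to Personick \cite{personick}.

\begin{lem}\label{lem:stam}
For any finite ensemble, any $t,\,t'>0$, any $0<s<1$ and any $\theta\in\mathbb{R}$,
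\begin{equation}\label{eq:stam}
0\le w_t(s)\le\frac nt\;,\qquad w_{t+t'}(s)\le\theta^2\,w_t(s)+\left(1-\theta\right)^2\frac{n}{t'}\;.
\end{equation}
\begin{proof}
Let $\hat M_1,\ldots,\hat M_n$ be operators that are defined on $\mathcal{K}$ together with their adjoints.
We define their error as
\begin{equation}
\mathrm{err}(\hat M)=\sum_j\E\left[s\left\|(\hat M_j-Z_j)^\dag\sqrt{\hat\sigma^t}\right\|_2^2+\left(1-s\right)\left\|(\hat M_j-Z_j)\sqrt{\hat\sigma^t}\right\|_2^2\right]\;.
\end{equation}
Compressing each $\hat M_j$ to $\mathcal{K}$ does not increase the error.
For operators on $\mathcal{K}$, let $M^j_{kl}$ and $A^j_{kl}$ be the matrix elements of $\hat M_j-\E Z_j$ and of $\hat A_j$.
From \eqref{eq:eigen},
\begin{equation}
\mathrm{err}(\hat M)=\sum_{j,k,l}\left[\left(s\,r_k+(1-s)\,r_l\right)|M^j_{kl}|^2-2\,r_l\,\mathrm{Re}\left(\overline{M^j_{kl}}\,A^j_{kl}\right)+r_l\,|A^j_{kl}|^2\right]\;.
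\end{equation}
Minimizing each term, we get
\begin{equation}\label{eq:mmse}
\min_{\hat M}\mathrm{err}(\hat M)=\sum_{j,k,l}r_l\,|A^j_{kl}|^2\left(1-\frac{r_l}{s\,r_k+(1-s)\,r_l}\right)=s\,w_t(s)\;.
\end{equation}
The choice $\hat M_j=\hat a_j/\sqrt t$ has error $s\,n/t$, and the first claim follows.

A beam-splitter maps $|\sqrt{t+t'}\,z\rangle\otimes|0\rangle$ to $|\sqrt t\,z\rangle\otimes|\sqrt{t'}\,z\rangle$ for all $z$, hence $w_{t+t'}$ can be computed on $RB_tB_{t'}$.
Let $\hat M$ achieve the minimum in \eqref{eq:mmse} on $RB_t$, let $\hat b_j$ be the ladder operators of $B_{t'}$, and consider the operators $\theta\,\hat M_j+(1-\theta)\,\hat b_j/\sqrt{t'}$.
For each value of the ensemble, the state of $RB_tB_{t'}$ is a product, and $\hat b_j/\sqrt{t'}-Z_j$ has zero expectation value on it.
The cross terms then vanish, and the error is $\theta^2s\,w_t(s)+(1-\theta)^2s\,n/t'$.
The second claim follows from \eqref{eq:mmse}.
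\end{proof}
\end{lem}

\begin{lem}\label{lem:der}
For any finite ensemble, $\chi$ is continuously differentiable on $(0,\infty)^2$, and
\begin{equation}\label{eq:der}
\partial_t\chi=\E\int_0^1w_t(s)\,\dd s\;,\qquad
\partial_u\chi=\E\left[\int_0^1s\,w_t(s)\,\dd s-V\right]\;,\qquad
\frac{\dd}{\dd u}I(Z;Y_u)=\E\,V\;,
\end{equation}
where $w_t$ and $V$ are computed for the ensemble conditioned on $Y_u$.
\begin{proof}
The last identity is the I-MMSE relation \cite{gsv} for complex signals.
Let the ensemble take the values $(z_i,\hat\sigma_i)$ with probabilities $p_i>0$.
For any vector $q$ with strictly positive entries, we define
\begin{equation}
|q|=\sum_iq_i\;,\qquad\hat\rho=\frac{1}{|q|}\sum_iq_i\,\hat\sigma_i^t\;,\qquad\Psi(q,t)=|q|\,S(\hat\rho)\;.
\end{equation}
Distinct coherent states are linearly independent.
The rank of $\hat\rho$ then depends neither on $q$ nor on $t>0$, and $\Psi$ is smooth.
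In what follows, $r_k$, $\hat A_j$, $\mu_t$, $w_t$ and $V$ refer to the probabilities $q/|q|$, and $\ln\hat\rho$ is taken on $\mathcal{K}$.

Differentiating the coherent states gives $t\,\partial_t\hat\rho=\frac12\{\hat H,\hat\rho\}-\sum_j\hat a_j\hat\rho\,\hat a_j^\dag$.
Since the rank is constant and each $\hat a_j$ leaves $\mathcal{K}$ invariant,
\begin{equation}\label{eq:dt}
\frac{\partial_t\Psi}{|q|}=-\Tr\left[\partial_t\hat\rho\,\ln\hat\rho\right]=\sum_{j,k,l}r_l\,|\langle k|\hat A_j|l\rangle|^2\ln\frac{r_k}{r_l}=\int\ln(1+\xi)\,\dd\mu_t(\xi)=\int_0^1w_t(s)\,\dd s\;.
\end{equation}
We now compute the Hessian of $\Psi$ with respect to $q$, extended to a Hermitian form, on the vectors with entries $q_i\,z_{ij}$.
Since $\Psi$ is homogeneous of degree one, $q$ lies in the kernel of the Hessian, and we can subtract from $z_{ij}$ its mean.
From \eqref{eq:eigen}, the corresponding variation of $\hat\rho$ is $\hat A_j\hat\rho$.
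The formula for the derivative of the matrix logarithm \cite[Chapter V]{bhatia} gives
\begin{align}\label{eq:hess}
\frac{1}{|q|}\sum_{j,i,i'}q_i\,\bar z_{ij}\,q_{i'}\,z_{i'j}\,\frac{\partial^2\Psi}{\partial q_i\,\partial q_{i'}}
&=-\sum_{j,k,l}r_l^2\,|\langle k|\hat A_j|l\rangle|^2\,\frac{\ln r_k-\ln r_l}{r_k-r_l}\nonumber\\
&=-\int\frac{\ln(1+\xi)}{\xi}\,\dd\mu_t(\xi)=\int_0^1s\,w_t(s)\,\dd s-V\;,
\end{align}
where the quotients are extended by continuity.

The joint density of the label $i$ and of $y=\sqrt u\,Y_u$ is $\gamma_u(y)\,q_i(u,y)$, where
\begin{equation}
\gamma_u(y)=u^{-n}\,\e^{-|y|^2/u}\;,\qquad q_i(u,y)=p_i\exp\left(2\,\mathrm{Re}\,(\bar z_i\cdot y)-u\,|z_i|^2\right)\;.
\end{equation}
Therefore, from \eqref{eq:chiS},
\begin{equation}
\chi(u,t)+\E\,S(\hat\sigma)=\int\gamma_u(y)\,\phi(u,t,y)\,\dd y\;,\qquad\phi(u,t,y)=\Psi(q(u,y),t)\;.
\end{equation}
Let $L=\sum_j\partial_{y_j}\partial_{\bar y_j}$.
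We have $\partial_u\gamma_u=L\gamma_u$ and $(\partial_u+L)\,q_i=0$, so that $(\partial_u+L)\,\phi$ equals $|q|$ times \eqref{eq:hess}.
The numbers $q_i\,\partial\Psi/\partial q_i=-q_i\Tr[\hat\sigma_i^t\ln\hat\rho]$ are nonnegative, and their sum is $\Psi\le|q|\ln\dim\mathcal{K}$.
Together with \eqref{eq:dt}, \eqref{eq:hess} and the first claim of Lemma \ref{lem:stam}, this shows that $\phi$, its first derivatives and $L\phi$ are bounded by a constant times $|q|$, locally uniformly in $u,\,t>0$.
Since $|q|$ grows at most exponentially in $y$, we can differentiate under the integral and integrate by parts:
\begin{equation}
\partial_t\chi=\int\gamma_u\,\partial_t\phi\,\dd y\;,\qquad\partial_u\chi=\int\gamma_u\left(\partial_u+L\right)\phi\,\dd y\;.
\end{equation}
Both expressions are continuous by dominated convergence.
The claim follows because $\gamma_u|q|$ is the density of $y$, and $q/|q|$ is the conditional distribution of $i$.
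\end{proof}
\end{lem}

Let $T(x)=1/\ln(1+1/x)$, which for $x>0$ is the temperature $1/g'(x)$ of $\hat\omega_x$.
For the rest of this Section, given $N_1,\,\delta>0$, we set
\begin{equation}
N_2=N_1+\delta\;,\qquad T_1=T(N_1)\;,\qquad T_2=T(N_2)\;.
\end{equation}

\begin{lem}\label{lem:scalar}
For any $N_1,\,\delta>0$ and any $\xi>-1$,
\begin{equation}\label{eq:scalar}
\int_0^1\left(T_2\,\frac{(N_1+s)^2}{N_2+s}-T_1\left(N_1+s\right)\right)\frac{\xi}{1+s\,\xi}\,\dd s\le T_2-T_1-\delta\;.
\end{equation}
\begin{proof}
For $x>0$ we have $T(x)=\int_0^1x^{1-\theta}(x+1)^\theta\,\dd\theta$.
Hence $T$ is increasing and strictly concave on $(0,\infty)$, and $x\le T(x)\le x+\frac12$.
Concavity and $T(x)\ge x$ imply that all the chords of $T$ on $(0,\infty)$ have slope at least $1$.

By continuity we can assume that $\xi\ne0$ and that $x=1/\xi$ differs from $N_1$ and $N_2$.
Then either $x>0$ or $x<-1$, and in both cases $\int_0^1\frac{\dd s}{x+s}=\frac1{T(x)}$.
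Partial fractions give
\begin{equation}
\int_0^1\frac{N_1+s}{x+s}\,\dd s=1+\frac{N_1-x}{T(x)}\;,\qquad
\int_0^1\frac{(N_1+s)^2\,\dd s}{(N_2+s)(x+s)}=1+\frac{1}{N_2-x}\left(\frac{(N_1-x)^2}{T(x)}-\frac{\delta^2}{T_2}\right)\;.
\end{equation}
The left-hand side of \eqref{eq:scalar} minus the right-hand side is therefore equal to
\begin{equation}\label{eq:divdiff}
\frac{\delta\left(N_1-x\right)^2}{T(x)}\;C\;,\qquad C=\frac{1}{N_2-x}\left(\frac{T_2-T_1}{N_2-N_1}-\frac{T_1-T(x)}{N_1-x}\right)\;.
\end{equation}
If $x>0$, then $T(x)>0$, and $C\le0$ because it is a second divided difference of a concave function.
If $x<-1$, then $T(x)=-T(-1-x)$, so that $x+\frac12\le T(x)<0$.
It follows that $T_1-T(x)\le N_1-x$, while $T_2-T_1\ge N_2-N_1$, hence $C\ge0$.
In both cases the first expression in \eqref{eq:divdiff} is nonpositive.
\end{proof}
\end{lem}

We now combine the three Lemmas.
As $u$ grows, $Y_u$ confines $Z$ to a region of size $u^{-1/2}$, and we enlarge the coherent states at the rate that compensates for this.

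\begin{prop}\label{prop:mono}
For any ensemble with $\chi(0,0)<\infty$ and any $t,\,N_1,\,\delta>0$, the function
\begin{equation}\label{eq:defF}
F(u)=T_2\,\chi(u,N_2u+t)-T_1\,\chi(u,N_1u)+\delta\left(I(Z;Y_u)-n\ln\frac{t+\delta u}{t}\right)
\end{equation}
satisfies $F(u)\le F(0)$ for any $u\ge0$.
\begin{proof}
{\bf Finite ensembles.}
We fix $u>0$ and write $w^{(1)}=w_{N_1u}$ and $w^{(2)}=w_{N_2u+t}$, both computed for the ensemble conditioned on $Y_u$.
We have
\begin{align}
F'(u)&\overset{\text{(a)}}{=}\E\left[\int_0^1\left(T_2\left(N_2+s\right)w^{(2)}(s)-T_1\left(N_1+s\right)w^{(1)}(s)\right)\dd s-\left(T_2-T_1-\delta\right)V\right]-\frac{n\,\delta^2}{t+\delta u}\nonumber\\
&\overset{\text{(b)}}{\le}\E\left[\int_0^1\left(T_2\,\frac{(N_1+s)^2}{N_2+s}-T_1\left(N_1+s\right)\right)w^{(1)}(s)\,\dd s-\left(T_2-T_1-\delta\right)V\right]\overset{\text{(c)}}{\le}0\;.
\end{align}
Step (a) is Lemma \ref{lem:der}.
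Step (b) is Lemma \ref{lem:stam} with $t'=t+\delta u$ and $\theta=\frac{N_1+s}{N_2+s}$; the last term of \eqref{eq:stam} contributes exactly $n\delta^2/(t+\delta u)$, because $T_2\int_0^1\frac{\dd s}{N_2+s}=1$.
Step (c) is Lemma \ref{lem:scalar} integrated against $\mu_{N_1u}$, together with \eqref{eq:mass} and \eqref{eq:defw}.
All the states involved have bounded rank, hence $F$ is continuous at $u=0$, and the claim follows.

{\bf Finite-dimensional $R$.}
We choose finite-valued functions $(Z_k,\hat\sigma_k)$ of $(Z,\hat\sigma)$ that converge pointwise to $(Z,\hat\sigma)$ and satisfy $|Z_k|\le|Z|$.
It suffices to prove that $\chi(u,t)$ and $I(Z;Y_u)$ are the limits of their counterparts for these finite ensembles, for any fixed $u,\,t\ge0$.

Let $p_k(y)=\E\,\e^{-|y-\sqrt uZ_k|^2}$ be the density of $\sqrt u\,Z_k+G$.
Let $\hat\rho_{k,y}$ be the state of $RB_t$ conditioned on its value $y$, and let $E_k(y)$ be the average energy of $B_t$ in this state.
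For any $y$, dominated convergence shows that $p_k(y)$ tends to the strictly positive density of $Y_u$, that $\hat\rho_{k,y}\to\E[\hat\sigma^t|Y_u=y]$ in trace norm, and that $E_k(y)$ tends to the average energy of this state.
Hence $S(\hat\rho_{k,y})$ tends to its entropy.
Since $g(x)\le1+x$ and $p_k\le1$,
\begin{equation}
0\le p_k(y)\,S(\hat\rho_{k,y})\le p_k(y)\left(\ln\dim R+n+E_k(y)\right)\;,\qquad
0\le-p_k(y)\ln p_k(y)\le|y|^2\,p_k(y)+\e^{-|y|^2}\;.
\end{equation}
The two upper bounds converge pointwise, and their integrals converge to the integrals of their limits because $\E|Z_k|^2\to\E|Z|^2$.
The generalized dominated convergence theorem gives the convergence of the first term of \eqref{eq:chiS} and of $I(Z;Y_u)=h(Y_u)-n$.
Finally, $\E\,S(\hat\sigma_k)\to\E\,S(\hat\sigma)$ by bounded convergence.

{\bf General $R$.}
Let $\hat\Pi_k$ be finite-rank projectors that increase to the identity, and let $|e\rangle$ be a unit vector in the range of $\hat\Pi_1$.
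We apply to $R$ the channel $\hat\sigma\mapsto\hat\Pi_k\hat\sigma\hat\Pi_k+\Tr[(\hat{\mathbb{I}}-\hat\Pi_k)\hat\sigma]\,|e\rangle\langle e|$, and we call $\chi_k$ the resulting function.
The data processing inequality gives $\chi_k\le\chi$.
The lower semicontinuity of the relative entropy and Fatou's lemma give $\liminf_k\chi_k\ge\chi$.
The claim then follows from the previous case.
\end{proof}
\end{prop}

\begin{thm}\label{thm:side}
Let $Z\in\mathbb{C}^n$ have finite second moment and finite entropy, and let $R$ be a quantum system whose state is a measurable function of $Z$, with $I(Z;R)<\infty$.
Then, for any $t>0$,
\begin{equation}\label{eq:side}
g^{-1}\left(\frac{I(Z;RB_t)}{n}\right)\ge g^{-1}\left(\frac{I(Z;R)}{n}\right)+t\,P(Z)\;.
\end{equation}
If $I(Z;R)>0$ and equality holds, then $Z$ is distributed as $z_0+\sqrt{P(Z)}\,G$ for some $z_0\in\mathbb{C}^n$.
\begin{proof}
{\bf The inequality.}
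We take the limit $u\to\infty$ in Proposition \ref{prop:mono}.
Let
\begin{equation}
\epsilon_u=I(Y_u;G)=h\left(Z+G/\sqrt u\right)-h(Z)\ge0\;.
\end{equation}
The entropy of a random vector is its second moment minus its relative entropy with respect to $G$, and the latter is lower semicontinuous under weak convergence.
Hence $\epsilon_u\to0$.
Since $I(Z;Y_u)=n\ln(u\,P(Z))+\epsilon_u$, we get
\begin{equation}\label{eq:lim1}
\lim_{u\to\infty}\left(I(Z;Y_u)-n\ln\frac{t+\delta u}{t}\right)=n\ln\frac{t\,P(Z)}{\delta}\;.
\end{equation}

For $x>0$, a displacement that depends only on $Y_u$ turns $B_{xu}$ into a system $B'$ in the state $|-\sqrt x\,G\rangle$.
The average state of $B'$ is $\hat\omega_x^{\otimes n}$, and $I(Y_u;B')\le\epsilon_u$ by data processing.
Therefore,
\begin{equation}\label{eq:lim2}
I(Z;B_{xu}|Y_u)=S(B'|Y_u)=n\,g(x)-I(Y_u;B')\longrightarrow n\,g(x)\;.
\end{equation}

We have $\E\left\|\E[\hat\sigma|Y_u]-\hat\sigma\right\|_1\to0$.
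Indeed, since $Y_u/\sqrt u\to Z$ in mean square, this holds for the bounded Lipschitz functions of $Z$ with values in the trace class.
These functions are dense in $L^1$, where conditional expectations are contractions.
Lower semicontinuity and Fatou's lemma then give $\liminf_uI(Y_u;R)\ge I(Z;R)$, hence
\begin{equation}\label{eq:lim3}
\chi(u,0)=I(Z;R)-I(Y_u;R)\longrightarrow0\;.
\end{equation}

From \eqref{eq:subadd}, \eqref{eq:lim2} and \eqref{eq:lim3}, $\limsup_u\chi(u,N_1u)\le n\,g(N_1)$.
From data processing and \eqref{eq:lim2}, $\chi(u,N_2u+t)\ge I(Z;B_{N_2u}|Y_u)\to n\,g(N_2)$.
Together with \eqref{eq:lim1}, Proposition \ref{prop:mono} gives for any $N_1,\,\delta>0$
\begin{equation}\label{eq:linear}
T_2\left(\frac{I(Z;RB_t)}{n}-g(N_2)\right)\ge T_1\left(\frac{I(Z;R)}{n}-g(N_1)\right)+\delta\ln\frac{t\,P(Z)}{\delta}\;.
\end{equation}
The right-hand side vanishes for
\begin{equation}\label{eq:choice}
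\delta=t\,P(Z)\;,\qquad N_1=g^{-1}\left(I(Z;R)/n\right)\;,
\end{equation}
and \eqref{eq:side} follows.
If $I(Z;R)=0$, we take instead the limit $N_1\to0$.

{\bf The equality case.}
We keep the choice \eqref{eq:choice}, and we define for $x\ge0$ and $d>0$
\begin{equation}
\Theta(x,d)=T_2\,g(x+d)-T_1\,g(x)-\delta\ln\frac d\delta\;.
\end{equation}
Inequality \eqref{eq:linear}, applied with $t=d$ to a standard Gaussian amplitude $z$ and to $R$ in the state $|\sqrt x\,z\rangle$, states that $\Theta(x,d)\ge\Theta(N_1,\delta)$.
This minimizer is unique.
Indeed, any minimizer has $x>0$ because $g'(0)=+\infty$, and stationarity then gives
\begin{equation}
\frac{T(x+d)}{T_2}=\frac{T(x)}{T_1}=\frac d\delta\;.
\end{equation}
Thus the chords of $T$ over $[x,x+d]$ and over $[N_1,N_2]$ have the same slope.
If $d\neq\delta$, both endpoints of the first interval would be larger, or both smaller, than the corresponding endpoints of the second, which contradicts strict concavity.

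Conditioned on $Y_1=y$, the vector $Z$ and the side information $RB_{N_1}$ satisfy the hypotheses of the Theorem for almost every $y$.
Let
\begin{equation}
x_y=g^{-1}\left(\frac{I(Z;RB_{N_1}|Y_1=y)}{n}\right)\;,\qquad d_y=\left(t+\delta\right)P(Z|Y_1=y)\;.
\end{equation}
Since $B_{N_2+t}$ is equivalent to $B_{N_1}B_{t+\delta}$, \eqref{eq:side} gives $\chi(1,N_2+t)\ge n\,\E\,g(x_y+d_y)$.
Moreover, $\chi(1,N_1)=n\,\E\,g(x_y)$ and
\begin{equation}\label{eq:eqI}
I(Z;Y_1)-n\ln\frac{t+\delta}{t}=-n\,\E\ln\frac{d_y}{\delta}\;.
\end{equation}
If equality holds in \eqref{eq:side}, we get $n\,\Theta(N_1,\delta)=F(0)\ge F(1)\ge n\,\E\,\Theta(x_y,d_y)$.
Hence $d_y=\delta$ almost surely, and \eqref{eq:eqI} becomes $P(Z+G)=P(Z)+1$.
The claim follows from Theorem \ref{thm:epi}.
\end{proof}
\end{thm}

\begin{rem}
If $R$ is classical, $B_t$ is replaced by $Y_t$ and $g^{-1}$ by the exponential, then \eqref{eq:side} becomes the conditional form of Theorem \ref{thm:epi}.
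Quantum conditional Entropy Power Inequalities in exponential form were proven in Refs. \cite{dt,dh}.
They involve only conditional entropies, whereas \eqref{eq:side} also depends on how much information $R$ holds.
\end{rem}

\section{The Wehrl entropy lower bound to the output entropy}\label{sec:main}
The complementary channel of the quantum-limited amplifier prepares coherent states.
We can then apply Theorem \ref{thm:side} with the purifying system of the input as side information.

\begin{cor}[quantum-limited amplifier]\label{cor:amp}
For any $n\in\mathbb{N}$, any $\kappa\ge1$ and any $n$-mode state $\hat\rho$ with finite average energy,
\begin{equation}\label{eq:amp}
N\left(\mathcal{A}_\kappa^{\otimes n}(\hat\rho)\right)\ge N(\hat\rho)+\left(\kappa-1\right)W(\hat\rho)\;.
\end{equation}
\begin{proof}
We can assume $\kappa>1$.
Let $R$ purify $\hat\rho$, let $Z$ be the complex conjugate of the outcome of a heterodyne measurement of the input, and let $\hat\sigma$ be the state of $R$ conditioned on $Z$.
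The heterodyne measurement has rank one, hence $\hat\sigma$ is pure, and
\begin{equation}
I(Z;R)=S(R)=S(\hat\rho)\;,\qquad P(Z)=W(\hat\rho)\;.
\end{equation}
From \eqref{eq:EB} applied to $\tilde{\mathcal{A}}_{\kappa,0}$, the joint state of $R$ and of the output environment of the amplifier is $\E\,\hat\sigma^{\kappa-1}$.
This state is purified by the output of the amplifier, hence
\begin{equation}
S\left(\mathcal{A}_\kappa^{\otimes n}(\hat\rho)\right)=S\left(\E\,\hat\sigma^{\kappa-1}\right)=I(Z;RB_{\kappa-1})\;.
\end{equation}
The claim is \eqref{eq:side} with $t=\kappa-1$.
\end{proof}
\end{cor}

\begin{rem}
From \eqref{eq:Wscale}, Corollary \ref{cor:amp} is equivalent to $\Delta(\mathcal{A}_\kappa^{\otimes n}(\hat\rho))\le\Delta(\hat\rho)$.
Amplification never increases the gap in Theorem \ref{thm:wehrl}.
\end{rem}

We can now prove our main result.

\begin{thm}\label{thm:main}
Let $\Phi$ be any of the phase-insensitive channels of \autoref{sec:QGC}, with parameters $\tau$ and $\nu$.
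For any $n\in\mathbb{N}$ and any $n$-mode state $\hat\rho$ with finite average energy,
\begin{equation}\label{eq:main}
\frac{S\left(\Phi^{\otimes n}(\hat\rho)\right)}{n}\ge g\left(\tau\,N+\nu+\min\{\tau,\nu\}\,\Delta\right)\;,
\end{equation}
where $N=N(\hat\rho)$, and $\Delta=\Delta(\hat\rho)\ge0$ is defined in \eqref{eq:defW}.
In particular, in the three ranges of parameters of \cite[Theorem 5]{source},
\begin{align}
\frac{S\left(\mathcal{E}_{\eta,E}^{\otimes n}(\hat\rho)\right)}{n}&\ge g\left(\eta\,N+(1-\eta)\,E\,(1+\Delta)\right)&&\text{for }0\le E\le\tfrac{\eta}{1-\eta}\;,\nonumber\\
\frac{S\left(\mathcal{A}_{\kappa,E}^{\otimes n}(\hat\rho)\right)}{n}&\ge g\left(\kappa\,N+(\kappa-1)(E+1)(1+\Delta)\right)&&\text{for }0\le E\le\tfrac{1}{\kappa-1}\;,\nonumber\\
\frac{S\left(\mathcal{N}_E^{\otimes n}(\hat\rho)\right)}{n}&\ge g\left(N+E\,(1+\Delta)\right)&&\text{for }0\le E\le1\;.
\end{align}
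\begin{proof}
We write $W=W(\hat\rho)=N+1+\Delta$.

{\bf Channels with $\nu\ge\tau$.}
The claim is trivial for $\nu=0$.
Otherwise, the vector $Z'$ of \eqref{eq:EB} has finite second moment and finite entropy, and the output state is $\E\,|Z'\rangle\langle Z'|$.
Theorem \ref{thm:side} with trivial $R$ and $t=1$, followed by Theorem \ref{thm:epi}, gives
\begin{equation}
N\left(\Phi^{\otimes n}(\hat\rho)\right)\ge P(Z')\ge\tau\,W+\nu-\tau=\tau\,N+\nu+\tau\,\Delta\;.
\end{equation}

{\bf Channels with $\nu<\tau$.}
We use the decomposition \eqref{eq:dec}, where $\lambda=\tau-\nu$.
The output of the amplifier has finite average energy, hence Theorem \ref{thm:epni} and Corollary \ref{cor:amp} give
\begin{equation}
N\left(\Phi^{\otimes n}(\hat\rho)\right)\ge\lambda\,N\left(\mathcal{A}_{\tau/\lambda}^{\otimes n}(\hat\rho)\right)\ge\lambda\,N+\left(\tau-\lambda\right)W=\tau\,N+\nu+\nu\,\Delta\;.
\end{equation}
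For the quantum-limited amplifier $\lambda=1$, and Theorem \ref{thm:epni} is not needed.
\end{proof}
\end{thm}

\begin{cor}\label{cor:strict}
Let $\hat\rho$ be an $n$-mode state with finite average energy that is not a displaced thermal state.
Then $\Delta(\hat\rho)>0$, and \eqref{eq:main} is strictly stronger than \eqref{eq:thermal} for every channel with $\tau>0$ and $\nu>0$.
\begin{proof}
Let us suppose $\Delta(\hat\rho)=0$.
If $\hat\rho$ is pure, it is a coherent state \cite{carlen}.
Otherwise, Theorem \ref{thm:wehrl} and \eqref{eq:Wscale} give
\begin{equation}
N\left(\mathcal{A}_2^{\otimes n}(\hat\rho)\right)\le2\,W(\hat\rho)-1=N(\hat\rho)+W(\hat\rho)\;.
\end{equation}
The ensemble in the proof of Corollary \ref{cor:amp} then achieves equality in \eqref{eq:side} with $t=1$ and $I(Z;R)>0$.
From Theorem \ref{thm:side}, $\hat\rho$ has the same Husimi function as a displacement of $\hat\omega_{W(\hat\rho)-1}^{\otimes n}$, and therefore coincides with it.
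Both cases contradict the hypothesis.
\end{proof}
\end{cor}

\begin{rem}
Let us send one photon in each mode through $\mathcal{A}_2$.
Here $N=0$ and $W=\e^{\gamma}$, where $\gamma$ is Euler's constant, and the output entropy per mode is about $1.88$.
The lower bounds given by \cite[Theorem 5]{source}, by \eqref{eq:thermal} and by Theorem \ref{thm:main} are about $1.12$, $1.39$ and $1.82$, respectively.
\end{rem}

\section{Optimality of the bound}\label{sec:opt}
Thermal states saturate \eqref{eq:main} for every channel.
In this Section we prove that, for the quantum-limited amplifiers and the entanglement breaking channels, \eqref{eq:main} is asymptotically saturated for all the pairs $(N,W)$ allowed by Theorem \ref{thm:wehrl}.
The construction exploits the well-known fact that a random pure state is almost uniformly spread over the outcomes of a rank-one measurement (see e.g. \cite{jrw}).

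\begin{thm}\label{thm:opt}
For any $N\ge0$ and any $W\ge N+1$, there exists a sequence of $n$-mode states $\hat\rho_n$ with finite average energy such that $N(\hat\rho_n)\to N$, $W(\hat\rho_n)\to W$ and
\begin{equation}\label{eq:opt}
\lim_{n\to\infty}N\left(\Phi^{\otimes n}(\hat\rho_n)\right)=\tau\,N+\nu+\min\{\tau,\nu\}\left(W-N-1\right)
\end{equation}
for every phase-insensitive channel $\Phi$ that is a quantum-limited amplifier or is entanglement breaking.
\begin{proof}
{\bf The states.}
Let $\mathcal{P}_l$ be the space of the homogeneous polynomials of degree $l$ in $n$ complex variables, whose dimension is $D_l=\binom{n+l-1}{l}$.
Let $\dd\Omega$ be the uniform probability measure on the unit sphere of $\mathbb{C}^n$.
For $p,\,p'\in\mathcal{P}_l$, the $l$-photon vectors $|p\rangle=p(\hat a^\dag)|0\rangle$ satisfy
\begin{equation}
\langle z|p\rangle=\e^{-|z|^2/2}\,p(\bar z)\;,\qquad\langle p|p'\rangle=c_l\int\bar p\,p'\,\dd\Omega\;,\qquad c_l=\frac{(n+l-1)!}{(n-1)!}\;.
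\end{equation}
By unitary invariance, any basis $\{p_\alpha\}$ of $\mathcal{P}_l$ that is orthonormal in $L^2(\dd\Omega)$ satisfies $\sum_\alpha|p_\alpha(z)|^2=D_l\,|z|^{2l}$.

We set $k=\lfloor nN\rfloor$, $m=\lfloor n(W-1)\rfloor$ and $d=m-k\ge0$.
If $f$ is uniformly distributed among the unit vectors of $\mathcal{P}_d\subset L^2(\dd\Omega)$, then $\E|f(z)|^4=2D_d/(D_d+1)$ for any unit $z$.
We can then fix $f\in\mathcal{P}_d$ with
\begin{equation}
\int|f|^2\,\dd\Omega=1\;,\qquad\int|f|^4\,\dd\Omega\le2\;.
\end{equation}
With $\{p_\alpha\}$ an orthonormal basis of $\mathcal{P}_k$, we define
\begin{equation}
\hat\rho_n=\frac{1}{c_m\,D_k}\sum_\alpha|f\,p_\alpha\rangle\langle f\,p_\alpha|\;.
\end{equation}
This state has unit trace and exactly $m$ photons.

{\bf The input entropies.}
The rank of $\hat\rho_n$ is $D_k$, and Bessel's inequality gives
\begin{equation}
\Tr\,\hat\rho_n^2=\frac{1}{D_k^2}\sum_{\alpha,\beta}\left|\int\bar p_\alpha\,|f|^2\,p_\beta\,\dd\Omega\right|^2\le\frac{1}{D_k^2}\sum_\beta\int|f|^4\,|p_\beta|^2\,\dd\Omega\le\frac{2}{D_k}\;.
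\end{equation}
Hence $\ln(D_k/2)\le S(\hat\rho_n)\le\ln D_k$.
From Stirling's formula $\ln D_k=n\,g(N)+o(n)$, and $N(\hat\rho_n)\to N$.

The Husimi function of $\hat\rho_n$ is $\e^{-|z|^2}\,|z|^{2m}\,|f(\bar z/|z|)|^2/c_m$, and its second moment is $n+m$.
Jensen's inequality, applied to the radial and to the angular part, and Stirling's formula give
\begin{equation}
S_W(\hat\rho_n)\ge\ln c_m+n+m-m\ln(n+m)-\ln\int|f|^4\,\dd\Omega=n\ln(\e\,W)+o(n)\;.
\end{equation}
The value of the second moment also implies $W(\hat\rho_n)\le1+m/n\le W$.
Hence $W(\hat\rho_n)\to W$.

{\bf The output entropy.}
From Theorem \ref{thm:main}, it suffices to bound the output entropy from above.
If $\Phi$ is entanglement breaking, the average energy of the output gives $N(\Phi^{\otimes n}(\hat\rho_n))\le\tau\,m/n+\nu$, which tends to the right-hand side of \eqref{eq:opt}.

If $\Phi=\mathcal{A}_\kappa$, the Kraus operators \eqref{eq:kraus} map the multiples of $f$ to multiples of $f$.
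The output is then supported on $\bigoplus_{l\ge0}f\,\mathcal{P}_l$.
On this subspace $\hat H-d$ has the eigenvalues $l\ge0$ with multiplicities $D_l$, exactly as $\hat H$ has on the whole Hilbert space.
Its average on the output is $\kappa\,m+(\kappa-1)\,n-d$.
The maximum entropy at a given average energy then gives
\begin{equation}
N\left(\mathcal{A}_\kappa^{\otimes n}(\hat\rho_n)\right)\le\frac kn+\left(\kappa-1\right)\left(1+\frac mn\right)\longrightarrow N+\left(\kappa-1\right)W\;,
\end{equation}
which is the right-hand side of \eqref{eq:opt}.
\end{proof}
\end{thm}

For the quantum-limited attenuator, the coefficient of $\Delta$ in \eqref{eq:main} is zero.
The next Proposition shows that this coefficient cannot be increased, already with two modes.

\begin{prop}\label{prop:loss}
For any $0<\eta\le1$ and any $c>0$, there exists a two-mode Gaussian state $\hat\rho$ with
\begin{equation}
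N\left(\mathcal{E}_\eta^{\otimes2}(\hat\rho)\right)<\eta\,N(\hat\rho)+c\,\Delta(\hat\rho)\;.
\end{equation}
\begin{proof}
Let $\hat\rho=\hat\omega_x\otimes\hat\omega_0$ and $\psi(x)=g^{-1}(g(x)/2)$.
We have $N(\hat\rho)=\psi(x)$, $W(\hat\rho)=\sqrt{1+x}$ and $N(\mathcal{E}_\eta^{\otimes2}(\hat\rho))=\psi(\eta x)$.
Let $x\to0$ and $\ell=\ln(\e/x)$.
Since $g(x)=x\,\ell+O(x^2)$, the ratio $\theta=\psi(x)/x\in(0,1)$ satisfies $\theta\,(\ell-\ln\theta)=\ell/2+O(x)$.
Hence
\begin{equation}
\psi(x)=\frac x2-\frac{x\ln2}{2\,\ell}+o\left(\frac x\ell\right)\;.
\end{equation}
It follows that $\Delta(\hat\rho)=\frac{x\ln2}{2\ell}+o(x/\ell)$, while $\psi(\eta x)-\eta\,\psi(x)=o(x/\ell)$.
The claim holds for $x$ small enough.
\end{proof}
\end{prop}

\section{Conclusions}\label{sec:concl}
We have proven a lower bound to the output entropy of the tensor powers of the phase-insensitive quantum Gaussian channels that holds for every input with finite average energy (Theorem \ref{thm:main}).
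The bound adds to the thermal value of the output entropy photon number a multiple of the gap $\Delta$ between the Wehrl entropy power of the input and its minimum possible value.
For $\tau,\,\nu>0$, the added term is positive for all the inputs except the displaced thermal states (Corollary \ref{cor:strict}).
The proof rests on an inequality for coherent states with quantum side information (Theorem \ref{thm:side}) and, for $0<\tau-\nu<1$, on the entropy photon-number inequality.

For the quantum-limited amplifiers and the entanglement breaking channels, no better bound in terms of $N$ and $W$ that is continuous and independent of the number of modes exists (Theorem \ref{thm:opt}).
For the quantum-limited attenuators, the coefficient of $\Delta$ is optimal (Proposition \ref{prop:loss}).
For the noisy channels that are not entanglement breaking we do not claim optimality when $\Delta>0$, and their minimum output entropy with both input entropies fixed remains to be determined.

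\end{document}
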